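# Estimating Deterministic Noise via Randomly Shifted Difference Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite difference methods for noisy optimization often estimate the noise from Hamming's table of differences along a random line. The theory of this estimate assumes i.i.d. noise. We show that no noise model is needed if the center of the line is also random. For every square integrable function, the mean square of the $k$-th difference bounds the local distance to polynomials of degree less than $k$. The constant is explicit, independent of the dimension, and sharp for even $k$. For a function that is merely measurable, a quantile of the $k$-th difference bounds the same distance outside a set of small probability, again independently of the dimension. These results give error bounds for finite difference gradients in terms of the table alone.

## 1. Introduction

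A finite difference method must know the level of noise in its objective. The quasi-Newton method of Berahas, Byrd and Nocedal [5] obtains it from the difference table of Hamming [8], as implemented in the ECnoise procedure of Moré and Wild [13]. The estimate determines the differencing interval and the relaxation of the line search.

The table is known to be reliable for i.i.d. noise, which could also be estimated by repeated evaluation at one point. It is preferred in [5] because the noise may be deterministic, and for that case the support is empirical. We therefore ask what a few differences along a random line prove about an *arbitrary* function $f:\mathbb R^n\to\mathbb R$.

A deterministic function has no distinguished splitting into a smooth part and noise, since a polynomial can be moved from one part to the other. We define the noise level near $x$ as the distance from $f$ to polynomials of low degree, under a Gaussian distribution centered at $x$. A table centered at $x$ can miss this noise entirely. We prove three results after shifting the center by a random vector whose length is comparable to the spacing.

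1. For square integrable $f$, the noise level is at most an explicit constant times the root mean square of Hamming's estimate (Theorem 2.1). When shift and spacing are equal, the constant is below 2 for orders 2 through 6, in every dimension.
2. For measurable $f$, suppose that the $k$-th difference exceeds $\alpha$ with small probability $\eta$. Then, outside a set of probability $O(\eta)$, the function is within $O(\alpha)$ of a polynomial in root mean square, and within $O(\alpha\log^{(k-1)/2}(1/\eta))$ of it uniformly (Theorem 4.4). No constant depends on $n$. For $k\ge3$, some growth with $1/\eta$ is unavoidable in the uniform bound (Proposition 4.5).
3. If the line is replaced by an arc with $2k$ points, the estimate becomes two-sided and holds for all $\eta\le1/(20k^2)$ (Theorem 4.6).

After reviewing earlier work, we treat square integrable functions in Section 2. Section 3 specifies the procedure for arbitrary functions, and Section 4 analyzes it. Section 5 applies the results to gradients, and Section 6 discusses their limitations.

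### 1.1. Background

Moré and Wild [13] analyze the table for i.i.d. noise and test it on deterministic computations. Menickelly [12] extends the analysis from lines to curves, keeping the i.i.d. assumption. The interval selection rules of [14, 17] and the gradient error bounds of [6] take the noise level as an input. We know of no earlier guarantee for the table that dispenses with a noise model.

The question is related to a theorem of Whitney [18], which we use below: *a continuous function on a compact interval whose $k$-th differences are bounded by 1 is uniformly within a constant, depending only on $k$, of a polynomial of degree less than $k$.* On all of $\mathbb R^n$ the analogous constant is independent of $n$, but a noise estimate must be local. Brudnyi and Kalton [7] prove that *on the Euclidean ball of $\mathbb R^n$, for each $k\ge3$, the best constant grows at least like $\log n$.*

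For differences that are small only with high probability, the closest result is the approximate low degree test of Arora, Bhattacharyya, Fleming, Kelman and Yoshida [1]. It allows general distributions, but amplifies the error by a factor $2^{(2n)^{O(k)}}$. Its query count is improved in [3], and the same amplification appears in the recent work [2]. In our problem the stencil and the sampling scale are prescribed, the distribution is Gaussian, and the amplification is independent of $n$.

Several of our tools are borrowed. Khot and Moshkovitz [11] analyze a Gaussian linearity test in mean square by Hermite expansion. Eliminating unknown functions by repeated differencing is classical in the Darmois–Skitovich theory [10]. The row and column argument in Lemma 4.1 comes from Rubinfeld and Sudan [16], and correction by medians appears in [1] and its references. Hypercontractivity is applied to low degree testing in [4]. Our additional step is to iterate the correction until a bound in probability becomes a bound on moments.

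## 2. Estimation for Square Integrable Functions

Fix a point $x$, an order $k\ge2$, a shift $\sigma>0$ and a spacing $\delta=r\sigma>0$. Let $X,V$ be independent standard Gaussian vectors in $\mathbb R^n$. We evaluate $f$ at the equally spaced points

$$
Y_j=x+\sigma X+j\delta V,\qquad j\in J=\{-\lfloor k/2\rfloor,\dots,\lceil k/2\rceil\}.
$$

The $k$-th difference (up to sign) and Hamming's estimate are

$$
D=\sum_{j\in J}c_jf(Y_j),\qquad s_k^2=\gamma_kD^2,\qquad
c_j=(-1)^j\binom{k}{j+\lfloor k/2\rfloor},\qquad \gamma_k=\frac{(k!)^2}{(2k)!}.
$$

Let $\mu=N(x,\sigma^2I)$ be the law of $Y_0$, and let $\mathcal P$ be the space of polynomials of degree less than $k$. The *noise level* is

$$
E_k(f)=\min_{p\in\mathcal P}\|f-p\|_{L^2(\mu)}.
$$

If $f=\phi+\epsilon$ and $\phi$ has bounded $k$-th derivatives, then $|E_k(f)-E_k(\epsilon)|\le E_k(\phi)=O(\sigma^k)$. Thus, up to truncation error, $E_k(f)$ is the size of the nonpolynomial part of the noise in every such splitting.

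Define numbers $w_l$, $\Lambda$ and $K$ by

$$
w(a,b)=\prod_{j\in J\setminus\{0\}}\Big(a-\frac{b}{jr}\Big)=\sum_{l=0}^kw_la^{k-l}b^l,\qquad
\Lambda=\sum_{l=0}^k\frac{w_l^2}{\binom kl},\qquad K=\frac{\Lambda}{\gamma_kc_0^2}.
$$

In the proofs we take $x=0$ and $\sigma=1$ unless stated otherwise. We write $H_\nu$ for the orthonormal Hermite polynomials. If $Z,Z'$ are jointly Gaussian standard vectors with cross covariance $\rho I$, then [9]

$$
\mathbb E[H_\nu(Z)H_{\nu'}(Z')]=\rho^{|\nu|}\,\mathbf 1_{\nu=\nu'}. \tag{2.1}
$$

**Theorem 2.1.** *Suppose that each $f(Y_j)$ is square integrable. Then*

$$
E_k(f)^2\le K\,\mathbb E[s_k^2]. \tag{2.2}
$$

*For even $k$ and every $r>0$, no smaller constant is valid in all dimensions.*

*Proof.* Let $\sigma_j=(1+j^2r^2)^{1/2}$ and $u_j=(1,jr)/\sigma_j\in\mathbb R^2$. The vectors $Y_j/\sigma_j$ are standard Gaussian, with correlations $u_i^Tu_j$. Expand $f(\sigma_jz)=\sum_\nu a_{j\nu}H_\nu(z)$. By (2.1),

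$$
\mathbb E[D^2]=\sum_\nu\Big\|\sum_{j\in J}c_ja_{j\nu}u_j^{\otimes|\nu|}\Big\|^2. \tag{2.3}
$$

Let $W$ be the symmetric tensor with $\langle W,u^{\otimes k}\rangle=w(u)$. For each $l$ it has $\binom kl$ entries equal to $w_l/\binom kl$, so $\|W\|^2=\Lambda$. Moreover, $w(u_0)=1$ and $w(u_j)=0$ for $j\ne0$.

For $|\nu|\ge k$, the inner product of the tensor in (2.3) with $W\otimes u_0^{\otimes(|\nu|-k)}$ is therefore $c_0a_{0\nu}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[D^2]\ge\frac{c_0^2}{\Lambda}\sum_{|\nu|\ge k}a_{0\nu}^2=\frac{c_0^2}{\Lambda}E_k(f)^2,
$$

which is (2.2).

Now let $k$ be even. By the Vandermonde determinant, the $k$ tensors $u_j^{\otimes k}$ with $j\ne0$ are linearly independent. They form a basis of the orthogonal complement of $W$ among symmetric tensors. Hence there are unique numbers $\beta_j$, with $\beta_0=1$, such that

$$
\sum_jc_j\beta_ju_j^{\otimes k}=c_0W/\Lambda .
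$$

Reflection in the first axis preserves $W$, so uniqueness gives $\beta_j=\beta_{-j}$.

Define $f_n(y)=\beta_jH_k(y_1/\sigma_j)$, where $j\ge0$ is chosen so that $\sigma_j$ is nearest to $\|y\|/\sqrt n$. By the law of large numbers and the Cauchy–Schwarz inequality, $f_n(Y_j)-\beta_jH_k(Y_{j,1}/\sigma_j)\to0$ in $L^2$ as $n\to\infty$. Thus $E_k(f_n)\to1$ and $\mathbb E[D^2]\to c_0^2/\Lambda$. ∎

Table 2.1 lists the constants for the orders used in practice.

**Table 2.1.** The constant in (2.2) for $\delta=\sigma$, rounded upward.

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $K$ | 3 | 3.71 | 2.58 | 3.07 | 2.63 |

### 2.1. Discussion

The shift cannot be omitted. For $n\ge2$, consider

$$
f(x+y)=\|y\|\sin(\lambda y_1/\|y\|),\qquad f(x)=0.
$$

This function is linear on every line through $x$. All differences of order at least two on such lines vanish, for every direction and spacing. Yet $E_k(f)^2\to n\sigma^2/2$ as $\lambda\to\infty$, by the Riemann–Lebesgue lemma.

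A single table can also fail on ordinary rounding errors. Let $f(y)=\varepsilon\lfloor y_1/\varepsilon\rfloor$, and take $L+1\ge3$ equally spaced points on a shifted line. The fractional parts of $y_1/\varepsilon$ at these points are $\{a+ib\}$, $0\le i\le L$, where $(a,b)$ becomes uniform on $[0,1)^2$ as $\varepsilon\to0$. They form an arithmetic progression exactly when $0\le a+Lb'<1$ for some $b'\equiv b\pmod 1$. Hence all columns of order at least two vanish with limiting probability $1/L$. This suggests using several short lines instead of one long line.

Finally, (2.2) concerns an expectation, which may be dominated by rare evaluations that no moderate sample will contain. A guarantee based on finitely many evaluations must allow an exceptional set.

## 3. Estimation for Arbitrary Functions

From now on $f$ is any Borel function. We define the *trimmed noise level*

$$
E_k^\xi(f)=\inf\big\{\|(f-p)\mathbf 1_S\|_{L^2(\mu)}:\ p\in\mathcal P,\ \mu(S)\ge1-\xi\big\}.
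$$

### 3.1. Specification of the Procedure

> **Algorithm 1. Shifted Difference Tables**
>
> **Inputs:** $f$, $x$, $k$, $\sigma$, $\delta$, and the number of lines $M$.
>
> 1. Draw $M$ independent pairs $(X,V)$.
> 2. Compute the difference $D$ for each pair.
> 3. Return the largest value $\hat\alpha$ of $|D|$.

For $\eta\in(0,1)$, let $\alpha(\eta)$ be the least $\alpha\ge0$ with $\mathbb P(|D|>\alpha)\le\eta$. Since $\mathbb P(|D|\ge\alpha(\eta))\ge\eta$,

$$
\mathbb P\big(\hat\alpha\ge\alpha(\eta)\big)\ge1-e^{-\eta M}. \tag{3.1}
$$

Our task is therefore to bound the trimmed noise level by the quantile $\alpha(\eta)$.

Overestimation is easily controlled in the bounded noise model of [5]. If $f=\phi+\epsilon$ with $|\epsilon|\le\bar\epsilon_f$, and the $k$-th directional derivatives of $\phi$ are bounded by $L_k$, then $|D|\le2^k\bar\epsilon_f+L_k\|\delta V\|^k$.

### 3.2. Stationary Stencils

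The points $Y_j$ have different variances, and in high dimensions they concentrate on different spheres. The analysis passes through stencils whose points all have the law $\mu$.

A *stationary stencil* consists of unit vectors $u_0,\dots,u_{N-1}\in\mathbb R^d$ and real weights $b_a$ such that

$$
b_0=1,\qquad\sum_ab_a=0,\qquad 0\le u_0^Tu_a\le\rho<1\quad(a\ne0).
$$

For a standard Gaussian $n\times d$ matrix $G$, we write

$$
Af(G)=\sum_ab_af(Gu_a),\qquad B=\sum_a|b_a|\ge2 .
$$

We use two examples, both of which annihilate $\mathcal P$.

*The cube.* For $0<s<1/k$ and independent standard Gaussian vectors $Z,U_j^0,U_j^1$, let

$$
\square_sf=\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}f\Big(\sqrt{1-ks}\,Z+\sqrt s\sum_{j=1}^kU_j^{\omega_j}\Big).
$$

Here $N=2^k$. Vertex $\omega$ has correlation $1-|\omega|s$ with vertex $0$, so $\rho=1-s$.

*The arc.* Let $N=2k$ and $\rho=1/(14\log(20k^2))$. Take $u_a=(\cos\vartheta_a,\sin\vartheta_a)$, where $\vartheta_0=0$ and $\vartheta_a=\arccos(a\rho/N)$ for $1\le a<N$. A trigonometric polynomial of degree less than $k$ is determined by its values at $\vartheta_1,\dots,\vartheta_{N-1}$. Hence there are unique real weights with $b_0=1$ and

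$$
\hat b(j):=\sum_ab_ae^{\mathrm ij\vartheta_a}=0\qquad(|j|<k). \tag{3.2}
$$

## 4. Reliability Analysis

We first show that, for any stationary stencil, changing $f$ on a small set turns a bound in probability into a bound on moments. We then apply this to lines and to arcs.

Let $T_\rho F(y)=\mathbb E F(\rho y+\sqrt{1-\rho^2}\,Z)$ for $0\le\rho\le1$. These operators are contractions on every $L^t(\mu)$ and satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$. Nelson's hypercontractive inequality [15, 9] states that, in every dimension,

$$
\|T_\rho F\|_q\le\|F\|_{1+\rho^2(q-1)},\qquad q>1. \tag{4.1}
$$

### 4.1. Removal of Outliers

Fix a stationary stencil and a number $q\ge2$, and set

$$
\theta=\frac{q}{1+\rho^2(q-1)}>1 .
$$

**Lemma 4.1.** *If $\mathbb P(|Af|>\alpha)\le\eta$, there is a Borel function $f'$ such that*

$$
\mu(f'\ne f)\le2\eta,\qquad \mathbb P(|Af'|>4B^2\alpha)\le(4N^2)^q\eta^\theta .
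$$

*Proof.* After a rotation of $\mathbb R^d$ we may assume that $u_0=e_1$. Call a matrix $G$ *bad* if $|Af(G)|>\alpha$. Let

$$
v(G)=f(Gu_0)-Af(G)
$$

be the value that the other points predict at $Gu_0$. Let $m(y)$ be the lower median of $v(G)$ when the first column of $G$ is fixed at $y$. By Fubini's theorem, $m$ is Borel.

Set $f'(y)=f(y)$ if $|f(y)-m(y)|\le\alpha$, and $f'(y)=m(y)$ otherwise. Then $|f'-m|\le\alpha$ everywhere. A change at $y$ requires that $G$ be bad with conditional probability at least $1/2$. Markov's inequality gives $\mu(f'\ne f)\le2\eta$.

Let $\Gamma_{ij}$, $1\le i,j\le d$, be independent standard Gaussian vectors in $\mathbb R^n$. Let $R_a$ be the matrix with $j$-th column $\sum_iu_a(i)\Gamma_{ij}$, and $Q_a$ the matrix with $i$-th column $\sum_ju_a(j)\Gamma_{ij}$. Each is a standard Gaussian matrix. Since $R_au_{a'}=Q_{a'}u_a$,

$$
\sum_ab_a\,Af(R_a)=\sum_ab_a\,Af(Q_a). \tag{4.2}
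$$

For $a\ne0$, the matrices $R_0$ and $R_a$ have correlation $u_0^Tu_a\le\rho$. Applying (4.1) to the indicator of the bad matrices gives

$$
\big\|\mathbb P(R_a\text{ is bad}\mid R_0)\big\|_q\le\eta^{\theta/q}. \tag{4.3}
$$

The same holds for $Q_a$ given $Q_0$.

**Step 1: predictions are close to their median.** Let $\pi(y)$ be the probability, given $\Gamma_{11}=y$, that some $R_a$ or $Q_a$ with $a\ne0$ is bad. The vector $\Gamma_{11}$ is the first column of both $R_0$ and $Q_0$. Thus (4.3) and Jensen's inequality give

$$
\|\pi\|_q\le2(N-1)\eta^{\theta/q}.
$$

By (4.2),

$$
v(R_0)-v(Q_0)=\sum_{a\ne0}b_a\big(Af(R_a)-Af(Q_a)\big).
$$

Given $\Gamma_{11}=y$, the variables $v(R_0)$ and $v(Q_0)$ are independent predictions at $y$. They differ by more than $2B\alpha$ with probability at most $\pi(y)$. An independent copy lies on either prescribed side of the median with probability at least $1/2$, so

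$$
\mathbb P\big(|v(G)-m(y)|>2B\alpha\ \big|\ Gu_0=y\big)\le2\pi(y). \tag{4.4}
$$

**Step 2: the medians nearly satisfy the stencil equation.** Condition on $R_0$. The first column of $Q_a$ is $R_0u_a$, and its other columns are independent of $R_0$. Therefore (4.4) applies to $v(Q_a)$ with $y=R_0u_a$. Define

$$
\Pi(R_0)=2\sum_a\pi(R_0u_a)+\sum_{a\ne0}\mathbb P(R_a\text{ is bad}\mid R_0).
$$

Suppose that $\Pi(R_0)<1$. Then there is an outcome with this $R_0$ in which no $R_a$ with $a\ne0$ is bad and $|v(Q_a)-m(R_0u_a)|\le2B\alpha$ for all $a$. By (4.2),

$$
\sum_ab_av(Q_a)=-\sum_{a\ne0}b_a\,Af(R_a).
$$

It follows that $|Am(R_0)|\le(2B^2+B)\alpha$, and hence $|Af'(R_0)|\le4B^2\alpha$.

Finally, $\|\Pi\|_q\le(4N+1)(N-1)\eta^{\theta/q}\le4N^2\eta^{\theta/q}$. Markov's inequality bounds $\mathbb P(\Pi\ge1)$ by $(4N^2)^q\eta^\theta$. ∎

Under repeated correction the tolerance grows geometrically, while the failure probability decays doubly exponentially. Fix $\kappa\in(1,\theta)$ and $\eta_*\in(0,e^{-2}]$ such that

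$$
(4N^2)^q\eta_*^{\theta-\kappa}\le1,\qquad\eta_*^{\kappa-1}\le\tfrac12. \tag{4.5}
$$

**Lemma 4.2.** *Suppose that $\mathbb P(|Af|>\alpha)\le\eta$ with $0<\eta\le\eta_*$, and let $\ell=\log(1/\eta)$. There is a function $F\in L^\ell(\mu)$ such that*

$$
\mu(F\ne f)\le4\eta,\qquad\|AF\|_\ell\le C\alpha,
$$

*where $C$ depends only on $N$, $B$ and $\kappa$.*

*Proof.* Let $f_0=f$, $\eta_j=\eta^{\kappa^j}$ and $\alpha_j=(4B^2)^j\alpha$. By Lemma 4.1 and (4.5), there are functions $f_j$ with

$$
\mathbb P(|Af_j|>\alpha_j)\le\eta_j,\qquad\mu(f_{j+1}\ne f_j)\le2\eta_j .
$$

Since $\eta_{j+1}\le\eta_j/2$, the sequence $f_j(y)$ is eventually constant for almost every $y$. Its limit $F$ satisfies $\mu(F\ne f_j)\le4\eta_j$.

All $N$ points of the stencil have the law $\mu$, so $\mathbb P(|AF|>\alpha_j)\le5N\eta_j$. If $\alpha=0$, this gives $AF=0$ almost surely. Otherwise, since $\eta_j^{1/\ell}=e^{-\kappa^j}$,

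$$
\|AF\|_\ell\le\alpha+\sum_{j\ge0}\alpha_{j+1}(5N\eta_j)^{1/\ell}
\le\alpha\Big(1+5N\sum_{j\ge0}(4B^2)^{j+1}e^{-\kappa^j}\Big).
$$

The series converges because $\kappa>1$.

It remains to prove that $F\in L^\ell$. Let $\psi(z)=\mu(|F|>z)$ and $c=(\theta-1)/q$. By Hölder's inequality and (4.1), for $a\ne0$,

$$
\mathbb P\big(|F(Gu_0)|>z,\ |F(Gu_a)|>z\big)\le\psi(z)^{1+c}.
$$

If $|F(Gu_0)|>Bz$, then $|AF|>z$ or $|F(Gu_a)|>z$ for some $a\ne0$. Hence

$$
\psi(Bz)\le\mathbb P(|AF|>z)+N\psi(z)^{1+c}.
$$

Choose $z_0>0$ with $N\psi(z_0)^c\le B^{-\ell}/2$. The numbers $t_j=B^{j\ell}\psi(B^jz_0)$ satisfy

$$
t_{j+1}\le B^{(j+1)\ell}\,\mathbb P(|AF|>B^jz_0)+t_j/2 .
$$

The first term on the right is summable because $AF\in L^\ell$. Thus $\sum_jt_j<\infty$, which implies $F\in L^\ell$. ∎

### 4.2. Line Analysis

We need a moment inequality for the cube, with explicit growth in the exponent.

**Lemma 4.3.** *Let $0<\tau<1/k$, $2\le t<\infty$ and $F\in L^t(\mu)$. Let $p$ be the orthogonal projection of $F$ onto $\mathcal P$ in $L^2(\mu)$. Then*

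$$
\|F-p\|_t\le C\,t^{(k-1)/2}\,\|\square_\tau F\|_t,
$$

*where $C$ depends only on $k$ and $\tau$.*

*Proof.* We may assume that $p=0$ and $\|\square_\tau F\|_t\le1$. Below, $C$ denotes constants depending only on $k$ and $\tau$. The conditional expectation of $\square_sF$ given vertex $0$ is

$$
M_sF=\sum_{l=0}^k(-1)^l\binom klT_{1-ls}F .
$$

The operator $M_\tau$ multiplies Hermite terms of degree $i$ by $\sum_l(-1)^l\binom kl(1-l\tau)^i$. By inclusion and exclusion, this is the probability that $i$ independent trials hit each of $k$ disjoint events of probability $\tau$. For $i\ge k$ it is at least $k!\,\tau^k$. Hence $\|F\|_2\le C$, and (4.1) gives

$$
\|T_\rho F\|_t\le C\qquad\text{for }\rho\le(t-1)^{-1/2}. \tag{4.6}
$$

We next show that

$$
\|M_sF\|_t\le\|\square_sF\|_t\le2^k\qquad\text{for }0<s\le\tau. \tag{4.7}
$$

In $\square_\tau F$, replace $\sqrt\tau\,U_j^0$ by $\sqrt{\tau-s}\,Z_j+\sqrt s\,\widetilde U_j^{\omega'_j}$, using new independent standard Gaussian vectors. For each $\omega'\in\{0,1\}^k$ this gives a copy of $\square_\tau F$. Sum these copies with signs $(-1)^{|\omega'|}$. A vertex with $\omega_j=1$ does not depend on $\omega'_j$ and cancels. What remains has the law of $\square_sF$, which proves (4.7).

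Fix $\psi$ of norm one in the dual of $L^t$, and let $u(\rho)=\int\psi\,T_\rho F\,d\mu$. This function is continuous on $[0,1]$. Applying $T_\rho$ to $M_sF$ with $s=b/\rho$ gives

$$
\Big|\sum_l(-1)^l\binom kl u(\rho-lb)\Big|\le2^k\qquad\text{for }0<b\le\tau\rho .
$$

Let $I_j=[2^{-j-2},2^{-j}]$ and $L=\lceil4/\tau\rceil$. A $k$-th difference in $I_j$ with step $b$ is a sum of $L^k$ differences in $I_j$ with step $b/L\le\tau2^{-j-2}$. All $k$-th differences of $u$ in $I_j$ are therefore bounded by $(2L)^k$. Whitney's theorem provides polynomials $P_j$ of degree less than $k$ with $|u-P_j|\le C$ on $I_j$.

Let $j_*$ be the least integer $j\ge0$ with $2^{-j}\le(t-1)^{-1/2}$. By (4.6) we may take $P_{j_*}=0$. On $I_j\cap I_{j+1}=[2^{-j-2},2^{-j-1}]$ we have $|P_j-P_{j+1}|\le C$. Lagrange extrapolation gives $|P_j(1)-P_{j+1}(1)|\le C2^{j(k-1)}$. Since $k\ge2$ and $2^{j_*}\le2\sqrt t$,

$$
|u(1)|\le C+C\sum_{j<j_*}2^{j(k-1)}\le Ct^{(k-1)/2}.
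$$

Taking the supremum over $\psi$ completes the proof. ∎

We can now prove the main result.

**Theorem 4.4.** *There are constants $\eta_0>0$ and $C$, depending only on $k$ and $r$, with the following property. Let $f:\mathbb R^n\to\mathbb R$ be Borel, and suppose that*

$$
\mathbb P(|D|>\alpha)\le\eta,\qquad 0<\eta\le\eta_0 . \tag{4.8}
$$

*Then there are $p\in\mathcal P$ and a Borel set $S$ with $\mu(S)\ge1-5\cdot2^k\eta$ such that*

$$
\|(f-p)\mathbf 1_S\|_{L^2(\mu)}\le C\alpha,\qquad
\sup_S|f-p|\le C\alpha\,\big(\log(1/\eta)\big)^{(k-1)/2}. \tag{4.9}
$$

*Proof.* For the $k$ indices $j\in J\setminus\{0\}$, let $v_j=(1,-1/(jr))^T$. Set $\tau=1/\sum_j\|v_j\|^2<1/k$. The matrix $\Sigma=I_2-\tau\sum_jv_jv_j^T$ is positive semidefinite, because the subtracted matrix is positive semidefinite with trace one.

Let $(X',V')$ be centered Gaussian with covariance $\Sigma\otimes I_n$, independent of the vectors $U_j^0,U_j^1$. For $\omega\in\{0,1\}^k$ define

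$$
X^\omega=X'+\sqrt\tau\sum_jU_j^{\omega_j},\qquad
V^\omega=V'-\sqrt\tau\sum_j\frac{U_j^{\omega_j}}{jr}.
$$

Each pair has the law of $(X,V)$. Let $D^\omega$ be the corresponding difference.

For $j\ne0$, the point $X^\omega+jrV^\omega$ does not depend on $\omega_j$. Only the central points therefore survive in the alternating sum. Since $X'$ has covariance $(1-k\tau)I$,

$$
\sum_\omega(-1)^{|\omega|}D^\omega=c_0\,\square_\tau f .
$$

As $c_0\ge1$, a union bound gives $\mathbb P(|\square_\tau f|>2^k\alpha)\le2^k\eta$.

Choose $\kappa$ and $\eta_*$ satisfying (4.5) for this cube with $q=2$. Put $\eta_0=2^{-k}\eta_*$ and $\ell=\log(1/(2^k\eta))\ge2$. Lemmas 4.2 and 4.3 give $F$ and $p\in\mathcal P$ with

$$
\mu(F\ne f)\le4\cdot2^k\eta,\qquad\|F-p\|_t\le C_1t^{(k-1)/2}\alpha\quad(2\le t\le\ell).
$$

Let $S$ be the set where $F=f$ and $|F-p|\le eC_1\ell^{(k-1)/2}\alpha$. By Markov's inequality, the second condition fails with probability at most $e^{-\ell}=2^k\eta$. The first bound in (4.9) follows from $t=2$, and the second from the definition of $S$. ∎

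By (3.1), Algorithm 1 with $M=O(\xi^{-1}\log(1/\zeta))$ lines satisfies $E_k^\xi(f)\le C\hat\alpha$ with probability at least $1-\zeta$. Neither the number of evaluations nor $C$ depends on $n$ or $f$.

The second bound in (4.9) is a local form of the bounded noise hypothesis A.3 of [5], now obtained from observed function values. For $k\ge3$, its logarithmic factor cannot be replaced by a constant.

**Proposition 4.5.** *Fix $k\ge3$ and $r>0$. There are no constants $C$ and $\eta_0>0$, independent of $n$, such that (4.8) always implies $\mu(|f-p|>C\alpha)\le C\eta$ for some $p\in\mathcal P$.*

*Proof.* Suppose that such constants exist, and fix $n$. Let $f$ be continuous on the closed unit ball, with all $k$-th differences in the ball bounded by 1, and extend it by zero. Take $x=0$, let $a=\max_{j\in J}(1+j^2r^2)^{1/2}$, and let $\sigma\to0$.

The event $|D|>1$ requires some $Y_j$ to leave the ball. For small $\sigma$, (4.8) thus holds with $\alpha=1$ and $\eta=\exp(-1/(3a^2\sigma^2))$. Let $p_\sigma$ be the resulting polynomial.

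On the ball $\Omega$ of radius $1/(2a)$, the density of $\mu$ is at least $\exp(-1/(8a^2\sigma^2))$ for small $\sigma$. Hence the Lebesgue measure of $\Omega\cap\{|f-p_\sigma|>C\}$ tends to zero. The polynomials $p_\sigma$ remain bounded, since otherwise a normalized subsequence would converge to a nonzero polynomial vanishing on $\Omega$. A limit point $p$ satisfies $|f-p|\le C$ on $\Omega$.

On each diameter of the unit ball, Whitney's theorem approximates $f$ by a univariate polynomial of degree less than $k$. This polynomial is within a constant of $p$ on the part of the diameter inside $\Omega$, and hence, by extrapolation, on the whole diameter. Thus $|f-p|\le C'$ on the unit ball, with $C'$ independent of $n$ and $f$. This contradicts the result of Brudnyi and Kalton quoted in Section 1.1. ∎

### 4.3. Arc Analysis

The threshold $\eta_0$ produced above is very small. In addition, a line responds to noise on spheres that carry almost no mass under $\mu$. The arc avoids both drawbacks.

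**Theorem 4.6.** *Let $A$ be the arc stencil, and let $\alpha_A(\eta)$ be the least $\alpha\ge0$ with $\mathbb P(|Af|>\alpha)\le\eta$. For every Borel $f$ and $0<\eta\le1/(20k^2)$,*

$$
C^{-1}E_k^{4\eta}(f)\le\alpha_A(\eta)\le C\eta^{-1/2}E_k^{\eta/(4k)}(f),
$$

*where $C$ depends only on $k$.*

*Proof.* Take $q=1/\rho=14\log(5N^2)$, $\kappa=2$ and $\eta_*=1/(5N^2)=1/(20k^2)$. Then $\theta\ge q-1$, and

$$
(4N^2)^q\eta_*^{\theta-2}\le(4/5)^q(5N^2)^3\le1 .
$$

Thus (4.5) holds. Lemma 4.2 gives $F\in L^2(\mu)$ with $\mu(F\ne f)\le4\eta$ and $\|AF\|_2\le C\alpha_A(\eta)$.

Write $F=\sum_\nu a_\nu H_\nu$. By (2.1), $\|AF\|_2^2=\sum_\nu\lambda_{|\nu|}a_\nu^2$, where

$$
\lambda_j=\sum_{a,a'}b_ab_{a'}\cos^j(\vartheta_a-\vartheta_{a'})=2^{-j}\sum_{l=0}^j\binom jl|\hat b(j-2l)|^2 .
$$

The left inequality will follow once we show that $\inf_{j\ge k}\lambda_j>0$.

Let $z_a=e^{\mathrm i\vartheta_a}$. If $\hat b(k)=0$, then (3.2) gives $N$ consecutive vanishing power sums, which forces $b=0$ by the Vandermonde determinant. So $\hat b(k)\ne0$. Applying the weights to $z^{1-k}\prod_a(z-z_a)$, which vanishes at every node, gives

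$$
\hat b(k+1)=\hat b(k)\sum_az_a .
$$

This is nonzero because $\operatorname{Re}\sum_az_a\ge1$. For $j\ge k$, the numbers $j-2l$ include $k$ or $k+1$, so $\lambda_j>0$. Since $\lambda_j\to\sum_ab_a^2>0$, the infimum is positive.

For the right inequality, take $p\in\mathcal P$ and $S$ with $\mu(S)\ge1-\eta/(4k)$. With probability at least $1-\eta/2$, all $2k$ points lie in $S$, and then $Af=A((f-p)\mathbf 1_S)$. The latter variable has $L^2$ norm at most $B\|(f-p)\mathbf 1_S\|_2$. Chebyshev's inequality gives

$$
\alpha_A(\eta)\le B\sqrt{2/\eta}\,\|(f-p)\mathbf 1_S\|_2 .
$$

Taking the infimum over $p$ and $S$ completes the proof. ∎

When Algorithm 1 is run on arcs, any $M\ge\max\{20k^2,4/\xi\}\log(1/\zeta)$ therefore ensures $E_k^\xi(f)\le C\hat\alpha$ with probability at least $1-\zeta$.

## 5. Application to Finite Difference Gradients

We return to general $x$ and $\sigma$. Let $z_1,\dots,z_n$ be a uniformly random orthonormal basis. Let $h=\sigma\|Z\|$ for an independent standard Gaussian vector $Z$, so that $h\approx\sigma\sqrt n$ and each point $x\pm hz_i$ has the law $\mu$. Consider the central difference gradient

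$$
g=\sum_{i=1}^n\frac{f(x+hz_i)-f(x-hz_i)}{2h}\,z_i .
$$

**Corollary 5.1.** *Let $k\in\{2,3\}$.*

*(a) Under the hypothesis of Theorem 2.1, the smoothed function $\phi(y)=\mathbb Ef(y+\sigma X)$ satisfies*

$$
\mathbb E\big[h^2\|g-\nabla\phi(x)\|^2\big]\le Kn\,\mathbb E[s_k^2].
$$

*(b) Under the hypothesis of Theorem 4.4, let $p$ and $C$ be as in that theorem and let $\xi=5\cdot2^k\eta$. For every $\zeta>0$, with probability at least $1-\zeta-2n\xi$,*

$$
\|g-\nabla p(x)\|\le C\sqrt{n/\zeta}\;\frac{\alpha}{h}.
$$

*Proof.* Central differences are exact on quadratics. Hence, for $p\in\mathcal P$ and $e=f-p$,

$$
h^2\|g-\nabla p(x)\|^2\le\frac12\sum_{i=1}^n\big(e(x+hz_i)^2+e(x-hz_i)^2\big). \tag{5.1}
$$

For (a), let $p$ be the orthogonal projection of $f$ onto $\mathcal P$. Hermite polynomials of degree 0 and 2 are even, so

$$
\nabla p(x)=\sigma^{-1}\mathbb E[f(x+\sigma X)X]=\nabla\phi(x).
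$$

The right side of (5.1) has mean $nE_k(f)^2$, and (2.2) applies.

For (b), all $2n$ points lie in $S$ with probability at least $1-2n\xi$. With $e\mathbf 1_S$ in place of $e$, the right side of (5.1) has mean at most $nC^2\alpha^2$. Markov's inequality completes the proof. ∎

For a quadratic with i.i.d. noise, the mean of $h^2$ times the squared gradient error equals $\frac n2\mathbb E[s_3^2]$. When $\delta=\sigma$, part (a) shows that eight times this expression is an upper bound for every square integrable function. The bound includes truncation error, so it requires no separate estimate of a third derivative.

## 6. Final Remarks

Once its center is randomized, a difference table bounds the local distance from any measurable function to the polynomials, outside a set of small probability and with constants independent of the dimension. This supports its use on the deterministic noise for which it was adopted in [5].

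The results have limitations. The mean square constants are small, but those of Section 4 are not. Our proof gives $\eta_0<10^{-14}$ for lines even when $k=2$ and $r=1$, and the arc obtains its moderate threshold by using large weights. We have also kept the order and the spacing fixed, so the rules by which ECnoise selects them are not covered. Finally, Proposition 4.5 shows that the uniform bound in (4.9) must grow with $1/\eta$ when $k\ge3$, but we have not determined the optimal rate.

## References

1. V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman, and Y. Yoshida, *Low degree testing over the reals*, Proc. SODA, 2023; arXiv:2204.08404.
2. V. Arora, A. Bhattacharyya, P. George John, and S. Sen, *Testing sparse functions over the reals*, arXiv:2603.28061, 2026.
3. V. Arora, E. Kelman, and U. Meir, *On optimal testing of linearity*, arXiv:2411.14431, 2024.
4. M. Bafna, S. Srinivasan, and M. Sudan, *Local decoding and testing of polynomials over grids*, Random Structures Algorithms, 57 (2020).
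5. A. S. Berahas, R. H. Byrd, and J. Nocedal, *Derivative-free optimization of noisy functions via quasi-Newton methods*, SIAM J. Optim., 29 (2019), pp. 965–993.
6. A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, *A theoretical and empirical comparison of gradient approximations in derivative-free optimization*, Found. Comput. Math., 22 (2022), pp. 507–560.
7. Y. A. Brudnyi and N. J. Kalton, *Polynomial approximation on convex subsets of $\mathbb R^n$*, Constr. Approx., 16 (2000); arXiv:math/9910160.
8. R. W. Hamming, *Introduction to Applied Numerical Analysis*, Courier Corporation, 2012.
9. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
10. A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.
11. S. Khot and D. Moshkovitz, *NP-hardness of approximately solving linear equations over reals*, SIAM J. Comput., 42 (2013).
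12. M. Menickelly, *Estimating computational noise on parametric curves*, arXiv:2401.10757, 2024.
13. J. J. Moré and S. M. Wild, *Estimating computational noise*, SIAM J. Sci. Comput., 33 (2011), pp. 1292–1314.
14. J. J. Moré and S. M. Wild, *Estimating derivatives of noisy simulations*, ACM Trans. Math. Software, 38 (2012), article 19.
15. E. Nelson, *The free Markoff field*, J. Funct. Anal., 12 (1973), pp. 211–227.
16. R. Rubinfeld and M. Sudan, *Robust characterizations of polynomials with applications to program testing*, SIAM J. Comput., 25 (1996), pp. 252–271.
17. H.-J. M. Shi, Y. Xie, M. Q. Xuan, and J. Nocedal, *Adaptive finite-difference interval estimation for noisy derivative-free optimization*, SIAM J. Sci. Comput., 44 (2022), pp. A2302–A2321.
18. H. Whitney, *On functions with bounded $n$th differences*, J. Math. Pures Appl., 36 (1957), pp. 67–95.
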